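\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Universal Global Convergence of ReLU Nets of Logarithmic Width:\\ Log-Sobolev and Sub-Gaussian Inputs in Very High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He (2022) gave the width condition $m=\widetilde\Omega(n^3)$ for gradient descent to fit $n$ very high dimensional samples with a two-layer ReLU network. Logarithmic width is known only under near-orthogonality conditions that, for random inputs, require dimension of order $n^2$. We keep He's network, initialization and algorithm, and prove that $O(\log n)$ neurons, a constant step size and $O(\log(n/\epsilon))$ iterations reach loss $\epsilon$. This holds for every centered input law satisfying a log-Sobolev inequality, once its effective dimension is $\Omega(n\log^4n)$. It holds for every centered sub-Gaussian law on the unit sphere, including discrete laws, once the effective dimension is $\widetilde\Omega(n^{4/3})$. The inputs need not be Gaussian, isotropic or identically distributed, and each bounded label may depend arbitrarily on its input. The order $\log n$ cannot be lowered in these statements. The proof shows that, after one input is moved, the entire history of activation matrices can be recovered from few bits.
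\end{abstract}

\noindent\textbf{Keywords:} Very High-Dimensional Learning, Overparameterization, Global Convergence, Activation Matrix, Log-Sobolev Inequality

\tableofcontents

\section{The Big Picture}

\subsection{The Global Convergence Puzzle}

The square loss of a ReLU network is neither convex nor smooth, yet gradient descent (GD) often drives it to zero. A network with $m$ neurons in dimension $d$ has $md$ hidden weights. When $d$ exceeds the number $n$ of samples, a few neurons already supply more parameters than constraints. We ask how many neurons GD needs in this regime, and how much the answer depends on the input law.

\subsection{Prior Art and Limitations}

(1) \textbf{Trajectory Analysis.} When the limiting tangent kernel has smallest eigenvalue bounded below, Du et al.\ \cite{du} use width of order $n^6$, and Song and Yang \cite{song} use $\widetilde O(n^4)$. Our starting point is He \cite[Theorem 2]{he}. For $d\ge n$ and a data matrix $X$ with $\sigma_{\min}(X)\ge1/\mathrm{polylog}(n)$, it gives width $\widetilde O(n^3)$ and $\widetilde O(n^{3/2}\|X\|^2\log(1/\epsilon))$ iterations. For inputs uniform on the sphere with $d\ge n$, the bounds of Oymak and Soltanolkotabi \cite{oymak} and Razborov \cite{razborov} give nearly linear width. Both papers raise the possibility that about $n$ parameters are enough.

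(2) \textbf{Nearly Orthogonal Data.} Exactly orthogonal inputs are analyzed in \cite{boursier,town}. The closest result to ours is due to Dana, Pillaud-Vivien and Bach \cite{dana}. They prove that $O(\log n)$ neurons suffice for gradient flow on both layers, in mean-field scaling, for whitened inputs with $d\gtrsim n^2$. They ask whether $n$ can be raised to order $d$. Lai et al.\ \cite{lai} analyze GD from prescribed initializations, also with effective dimension of order $n^2$.

(3) \textbf{Other Settings.} The mean-field guarantee in \cite{chen} has a factor $\log n$ in the width, but its constants depend on the norm of the label vector. Nearly minimal parameter counts are known for smooth activations with a specially chosen initialization \cite{bombari}, and for landscape properties \cite{karhadkar}. Polylogarithmic width is known for the logistic loss under a margin assumption \cite{ji}.

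\subsection{Reflections and Motivations}

\emph{On the worst sample.} A sample on which every neuron is inactive contributes nothing to the gradient. We must therefore control the effect of the other samples on each single sample. We call this effect the \emph{interference}. For isotropic inputs, an operator norm estimate bounds it by about $n/\sqrt{md}$ per pre-activation. This explains the barrier $md\approx n^2$, which is also the order conjectured in \cite{he} for arbitrary non-degenerate data.

\emph{On leaving one sample out.} Entrywise bounds usually come from comparing two runs that differ in one sample, as in \cite{ma}. For ReLU this comparison is unstable. Heuristically, a perturbation of size $\epsilon$ flips a fraction $\epsilon$ of the activations, and so changes the gradient by a relative amount $\sqrt\epsilon$. We compare runs with the \emph{same} activation matrices instead, and pay for describing those matrices.

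\subsection{Contributions and Key Intuitions}

\textbf{Main Contributions.}
\begin{enumerate}
\item \emph{Logarithmic width.} Ordinary GD from the standard Gaussian initialization converges linearly at width $O(\log n)$. We also prove a lower bound of this order.
\item \emph{Universality.} Nearly linear dimension suffices for every log-Sobolev input law. Dimension $\widetilde O(n^{4/3})$ suffices under sub-Gaussian tails alone. Labels may depend on their inputs in any way.
\item \emph{Constant step sizes.} These dimension bounds hold for every step size in $(1,3)$. Every step size in $(0,4)$ gives a dimension exponent strictly below $2$.
\end{enumerate}

\noindent\textbf{Key Intuitions.} With the activation matrices frozen, GD is an affine system. If an input receives large interference, it lies in a set of very small measure determined by this system. Isoperimetry spreads that set over a much larger one while moving each point only slightly. Few pre-activations are near zero, so few bits recover the old activation matrices after the move. The gain in measure exceeds the cost of these bits.

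\subsection{Main Mathematical Tools}

Bounding activation changes by the initial mass near zero follows \cite{du}. The focus on keeping every sample active appears in \cite{chen,dana}. Our anti-concentration bound is an analogue of Wegner's estimate \cite{wegner}, with a recursion in the spirit of Lasota and Yorke \cite{lasota}. Short descriptions and added noise are known ways to limit dependence in adaptive data analysis \cite{dwork}. Here noise appears only in the proof. We also use standard facts on log-Sobolev inequalities \cite{bgl}, a decoupling argument from \cite{vershynin}, and Strassen's theorem \cite{strassen}.

\subsection{Roadmap of the Paper}

Section \ref{sec:form} defines the model. Section \ref{sec:results} states and discusses the results, and Section \ref{sec:proof} proves them. Section \ref{sec:end} lists open questions.

\section{Problem Formulation}\label{sec:form}

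\subsection{Network Architecture and Model Setup}

Let $\phi(z)=\max\{z,0\}$ and $W=(w_1,\dots,w_m)\in\R^{d\times m}$. As in \cite{he}, set
\[
f(W,a,x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\phi(w_r^\top x),\qquad
\mathcal L(W)=\frac12\sum_{i=1}^n\big(f(W,a,x_i)-y_i\big)^2 .
\]
The vectors $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are independent of each other and of the data. The signs stay fixed, and $W(t+1)=W(t)-\eta\nabla\mathcal L(W(t))$ with $\phi'(z)=\ind\{z\ge0\}$.

The pairs $(x_i,y_i)$ are independent, with $\EE x_i=0$ and $|y_i|\le1$. For a number $d_*>0$, called the \emph{effective dimension}, we assume one of the following.
\begin{itemize}
\item[(LS)] For every $i$, $\EE\|x_i\|_2^2=1$ and
$\mathrm{Ent}(h(x_i)^2)\le\frac2{d_*}\EE\|\nabla h(x_i)\|_2^2$
for all bounded smooth Lipschitz $h$. In this case put $\alpha_0=0$.
\item[(SG)] For every $i$, $\|x_i\|_2=1$ and $\EE e^{\langle v,x_i\rangle}\le e^{\|v\|_2^2/(2d_*)}$ for all $v$. In this case put $\alpha_0=1/2$.
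\end{itemize}
Under (LS), Herbst's argument \cite{bgl} gives $\EE e^{h(x_i)-\EE h(x_i)}\le e^{\mathrm{Lip}(h)^2/(2d_*)}$ for Lipschitz $h$. The exponential moment bound in (SG) therefore holds in both cases.

The following laws satisfy (LS) when they are centered and normalized \cite{bgl}:
\begin{itemize}
\item the uniform law on the sphere or on a solid cube, with $d_*\asymp d$;
\item $\mathcal N(0,\Sigma)$, with $d_*=1/\|\Sigma\|$;
\item any density $e^{-V}$ with $\nabla^2V\succeq d_*I$;
\item any $d_*^{-1/2}$-Lipschitz image of a standard Gaussian vector.
\end{itemize}
The uniform law on $\{\pm d^{-1/2}\}^d$ satisfies (SG) with $d_*=d$.

Write $X=(x_1,\dots,x_n)$ and $G=X^\top X=I+E$. Let $Z(t)=X^\top W(t)$, and let $\Psi(t)=\ind\{Z(t)\ge0\}$ be the \emph{activation matrix}. Let $D_{r,t}$ be the diagonal matrix formed from column $r$ of $\Psi(t)$. Define $J_t:\R^{n\times m}\to\R^n$ and its adjoint by
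\[
J_tZ=\frac1{\sqrt m}\sum_ra_rD_{r,t}Z_{\cdot r},\qquad (J_t^*v)_{\cdot r}=\frac{a_r}{\sqrt m}D_{r,t}v .
\]
Then $\|J_t\|\le1$, and the residual vector $e(t)$ satisfies
\begin{equation}\label{eq:gd}
e(t)=J_tZ(t)-y,\qquad Z(t+1)=Z(t)-\eta J_t^*e(t)-\eta EJ_t^*e(t).
\end{equation}
The last term is the interference.

\subsection{Notations}

Put $\ell=\log n$ and $N=nm$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The index $p$ ranges over the $N$ entries of an $n\times m$ matrix. We set $\mathrm{sgn}(0)=1$ and $\mathrm{Ent}(\xi)=\EE\xi\log\xi-\EE\xi\log\EE\xi$. Probabilities are over both the data and the initialization.

\section{Theoretical Guarantees and Implications}\label{sec:results}

Fix a step size $\eta$, a rate $\rho$ and an exponent $\alpha\ge0$ with
\begin{equation}\label{eq:par}
0<\eta<4,\qquad |1-\eta/2|<\rho<1,\qquad 2\rho^{1+2\alpha}<1 .
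\end{equation}
For $\eta\in(1,3)$ one can take $\rho<1/2$ and $\alpha=0$. The constant $C_*$ below depends only on $(\eta,\rho,\alpha)$. The first theorem controls all samples simultaneously.

\begin{theorem}[Sample-wise Training Dynamics]\label{thm:dyn}
Assume (LS) or (SG). Let $n\ge C_*$, $1/n\le\delta<1$, $m\ge C_*\log n$ and
\begin{equation}\label{eq:dim}
d_*\ \ge\ \frac{C_*\,nm\log^3n}{\delta}\,\max\Big\{1,\frac{n^2}{d_*}\Big\}^{\alpha+\alpha_0}.
\end{equation}
Let $T$ be the least nonnegative integer with $\rho^{2T}\le d_*/n^2$. With probability at least $1-\delta$, for all $t\le T$,
\[
\|e(t)\|_\infty\le C_*\rho^t\sqrt{\log n},\qquad \|Z(t)-Z(0)\|_\infty\le C_*\sqrt{\frac{\log n}m}.
\]
\end{theorem}

\noindent\textbf{Remark.} After time $T=O(\log n)$ the residual is small enough for an operator norm estimate to control the remaining interference. This leads to the main result.

\begin{theorem}[Convergence Guarantee of Gradient Descent]\label{thm:main}
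Under the hypotheses of Theorem \ref{thm:dyn}, with probability at least $1-\delta$,
\[
\mathcal L(W(t))\le\rho^{2t}\mathcal L(W(0))\le C_*\rho^{2t}n\log n\qquad\text{for all }t\ge0,
\]
and $W(t)$ converges to a global minimizer. The same holds if \eqref{eq:dim} is replaced by the two conditions $d_*\ge C_*n$ and $md_*\ge C_*n^2\log n$.

In particular, for fixed $\eta\in(1,3)$ and $\delta$, a network of width $O(\log n)$ reaches loss $\epsilon$ in $O(\log(n/\epsilon))$ iterations provided that
\[
d_*\ge Cn\log^4n\quad\text{under (LS)},\qquad\text{or}\qquad d_*\ge Cn^{4/3}\log^{8/3}n\quad\text{under (SG)},
\]
where $C$ depends only on $\eta$ and $\delta$.
\end{theorem}

\begin{proposition}[Necessity of Logarithmic Width]\label{prop:low}
Fix $n$, $m\le\log_2n$, $\eta>0$ and $\rho\in(0,1)$, and let all labels equal $1$. Along any sequence of input laws satisfying (LS) or (SG) with $d_*\to\infty$,
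\[
\limsup\ \PP\big(\mathcal L(W(t))\le\rho^{2t}\mathcal L(W(0))\text{ for all }t\big)\le1/e .
\]
\end{proposition}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Reference & Inputs & Dimension & Width & Step size\\ \hline
He \cite{he} & well conditioned & $n$ & $\widetilde O(n^3)$ & $\widetilde\Theta(n^{-3/2})$\\ \hline
Razborov \cite{razborov} & spherical & $n$ & $n^{1+o(1)}$ & $\widetilde o(m^{-2})$\\ \hline
Dana et al.\ \cite{dana} & whitened & $n^2$ & $O(\log n)$ & flow, both layers\\ \hline
Theorem \ref{thm:main} & sub-Gaussian & $n^{4/3}\log^{8/3}n$ & $O(\log n)$ & any in $(1,3)$\\ \hline
Theorem \ref{thm:main} & log-Sobolev & $n\log^4n$ & $O(\log n)$ & any in $(1,3)$\\ \hline
\end{tabular}
\caption{Sufficient conditions for global convergence in the regime $d\ge n$.}
\end{table}

\noindent\textbf{Remark.} We record the main consequences and the scope of Theorem \ref{thm:main}.
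\begin{enumerate}
\item \emph{Nearly minimal over-parameterization.} Under (LS) with $d\asymp d_*\asymp n\log^4n$, the network has $O(n\log^5n)$ parameters. At least $n$ are needed to fit an open set of labels, because the predictions are Lipschitz in $W$.
\item \emph{Nearly linear training time.} The total work is $O(nd\log n\log(n/\epsilon))$ arithmetic operations. This is within logarithmic factors of the cost of reading the data.
\item \emph{Other step sizes.} For any fixed $\eta\in(0,4)$, choose $\rho,\alpha$ as in \eqref{eq:par} and put $\alpha'=\alpha+\alpha_0$. Logarithmic width then suffices when $d_*=\widetilde\Omega(n^{(1+2\alpha')/(1+\alpha')})$. This exponent is below $2$.
\item \emph{Larger widths.} Under (LS) with $\alpha=0$, the two conditions in Theorem \ref{thm:main} together cover every $m\ge C_*\log n$ once $d_*\ge C_*\delta^{-1/2}n^{3/2}\log^2n$. In smaller dimension an intermediate range of widths is not covered.
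\item \emph{The role of the input law.} The theorem of \cite{he} is stated for every data matrix satisfying its singular value condition, with independent isotropic inputs as the motivating example. Our theorem uses the randomness of the inputs and makes no claim for an arbitrary fixed matrix.
\end{enumerate}

\section{Convergence Analysis}\label{sec:proof}

\subsection{High-Level Proof Strategy and Roadmap}

\step{Step 1: Reduction to the interference.} If its entries decay geometrically until time $T$, then GD converges (Section \ref{sec:red}).

\step{Step 2: Freezing the activation matrices.} We reduce this decay to bounds on finitely many vectors in a norm adapted to the activation matrices (Section \ref{sec:frozen}).

\step{Step 3: Anti-concentration.} These bounds up to time $t$ imply that few entries of $Z(t)$ are near zero (Section \ref{sec:anti}).

\step{Step 4: Delocalization.} Anti-concentration at times \emph{before} $\tau$ implies the bounds at time $\tau$ (Section \ref{sec:deloc}). Steps 3 and 4 thus form an induction.

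\smallskip
Constants are chosen in the following order. Put $\rho_0=|1-\eta/2|$, and fix $q\in(\rho,1)$ with $2\rho^{1+2\alpha}<q$. The letter $K$ denotes constants depending only on $(\eta,\rho,\alpha)$. Next we fix $\beta>0$ small in terms of these constants. The letters $C,c$ denote positive constants that may also depend on $\beta$. Finally, $C_*$ is large in terms of all of them. Throughout the proofs of the theorems, $n\ge C_*$, $m\ge C_*\ell$ and $d_*\ge C_*n$.

\subsection{The Interplay between Residuals and Interference}\label{sec:red}

\begin{lemma}[Properties of the Initialization]\label{lem:init}
For a large absolute constant $K_0$, put $\mu=K_0\sqrt{n/d_*}\le\beta/4$ and $L=K_0\sqrt\ell$. The following event $\mathcal E$ has probability at least $1-n^{-2}$.
\begin{enumerate}
\item[(a)] $\|E\|\le\mu$, and $|\langle x_i,x_j\rangle|\le K_0\sqrt{\ell/d_*}$ for $i\ne j$.
\item[(b)] $\|e(0)\|_\infty\le L$ and $\|Z(0)\|_F\le2\sqrt N$.
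\item[(c)] In every row $j$, $|\sum_r\Psi_{jr}(0)-m/2|\le\beta m$ and $|\sum_ra_r\Psi_{jr}(0)|\le\beta m$. Moreover, at least $m/8$ entries have $Z_{jr}(0)\ge1$, and at most $\beta m$ have $|Z_{jr}(0)|\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The diagonal of $E$ is zero under (SG). Under (LS), concentration of $\|x_i\|_2$ bounds it by $O(\sqrt{\ell/d_*})$ with probability $1-n^{-3}$. The bound on $\langle x_i,x_j\rangle$ follows by conditioning on $x_j$.

Let $E_0$ be the off-diagonal part of $E$. For a unit vector $v$, the number $v^\top E_0v$ is four times the average of $\langle Xv_S,Xv_{S^c}\rangle$ over $S\subseteq\{1,\dots,n\}$. Given the inputs outside $S$, this inner product is at most $4\sqrt{n/d_*}\|Xv_{S^c}\|_2$ in absolute value, except with probability $2e^{-8n}$. A union bound over $S$ and a $1/4$-net of size $9^n$ gives $\|E_0\|\le32\sqrt{n/d_*}\|X\|$. Since $\|X\|^2\le1+\|E\|$, part (a) follows.

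Given $X$, each row of $Z(0)$ has independent centered Gaussian entries of variance in $[1-\mu,1+\mu]$. The variables $a_r\phi(Z_{jr}(0))$ are symmetric and sub-Gaussian. Also $\PP(Z_{jr}(0)\ge1)\ge0.15$ and $\PP(|Z_{jr}(0)|\le\beta)\le0.9\beta$. Chernoff bounds and a union bound over the rows give (b) and (c).
\end{proof}

Let $\mathcal H_\tau$ be the event that
\[
\|EJ_t^*e(t)\|_\infty\le\sqrt\beta\,L\rho^t/\sqrt m\qquad\text{for all }t<\tau .
\]
The event $\mathcal H_0$ always holds.

\begin{lemma}[Consequences of Small Interference]\label{lem:red}
On $\mathcal E\cap\mathcal H_\tau$ the following hold.
\begin{enumerate}
\item[(i)] For $s\le t\le\tau$, $\|e(t)\|_\infty\le L\rho^t$ and $\|Z(t)-Z(s)\|_\infty\le\dfrac{8L\rho^s}{(1-\rho)\sqrt m}\le\dfrac\beta2$.
\item[(ii)] If $md_*\ge C_*n^2\rho^{2\tau}\ell$, then $\|e(t+1)\|_2\le\rho\|e(t)\|_2$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

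\begin{proof}
Call $t$ \emph{calm} if each row of $\Psi(t)$ differs from that of $\Psi(0)$ in at most $2\beta m$ places. Define $\bar J_t$ like $J_t$, with the entries of $\Psi(t)$ replaced by the difference quotients of $\phi$ between $Z(t)$ and $Z(t+1)$. Where these two matrices agree, keep the entry of $\Psi(t)$. The quotients lie in $[0,1]$, and $e(t+1)=(I-\eta\bar J_tGJ_t^*)e(t)$.

If $t$ and $t+1$ are calm, $\bar J_tJ_t^*$ is diagonal with entries within $5\beta$ of $1/2$. Let $r_j(t)$ be the Euclidean norm of row $j$ of $EJ_t^*e(t)$. Then
\begin{align}
|e_j(t+1)|&\le(\rho_0+20\beta)|e_j(t)|+4r_j(t),\label{eq:row}\\
\|e(t+1)\|_2&\le(\rho_0+20\beta+4\mu)\|e(t)\|_2\le\rho\|e(t)\|_2 .\label{eq:l2}
\end{align}

(i) Suppose the residual bound holds up to a time $t<\tau$. By \eqref{eq:gd}, $\|Z(s+1)-Z(s)\|_\infty\le8L\rho^s/\sqrt m$ for $s\le t$. This gives the displacement bound up to time $t+1$, so $t$ and $t+1$ are calm. Now \eqref{eq:row} continues the induction, because $\rho_0+20\beta+4\sqrt\beta\le\rho$.

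(ii) Suppose $0,\dots,t$ are calm. For $s<\tau$ we have $r_j(s)\le L\rho^s$. For $\tau\le s\le t$, \eqref{eq:l2} gives $r_j(s)\le\mu\sqrt nL\rho^s$. Summing \eqref{eq:row} yields
\[
\eta\sum_{s\le t}\big(|e_j(s)|+r_j(s)\big)\le KL(1+\mu\sqrt n\rho^\tau)\le\beta^{3/2}\sqrt m .
\]
The left side bounds the Euclidean norm of row $j$ of $Z(t+1)-Z(0)$. Hence at most $\beta m$ entries of that row exceed $\beta$ in absolute value. By Lemma \ref{lem:init}(c), $t+1$ is calm. Thus all times are calm, and \eqref{eq:l2} applies.
\end{proof}

In Sections \ref{sec:frozen}--\ref{sec:deloc} we assume \eqref{eq:dim} and $d_*<n^2$. Then $m\le n$ and $T\le K\ell$. All horizons are at most $T$.

\subsection{Frozen Activation Matrices and the Word Norm}\label{sec:frozen}

A \emph{pattern} of horizon $\tau$ is a tuple $\Pi=(R,\Psi(0),\dots,\Psi(\tau))$ of $n\times m$ zero-one matrices. The \emph{actual} pattern consists of $R=\ind\{Z(0)\ge1\}$ and the activation matrices of GD. An entry $p$ is \emph{free} if $R_p=0$. A pattern is \emph{regular} if, in every row,
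\begin{itemize}
\item at least $m/8$ entries are not free, and these equal $1$ in every $\Psi(t)$;
\item at most $\beta m$ entries of $\Psi(t)$ vary with $t$;
\item the sum of the entries of $\Psi(0)$ is within $\beta m$ of $m/2$.
\end{itemize}
By Lemma \ref{lem:red}(i), the actual pattern is regular on $\mathcal E\cap\mathcal H_\tau$.

Fix a regular pattern, define $D_{r,t}$ and $J_t$ from it, and assume $\|E\|\le\mu$. The \emph{frozen system} with source $F$ is
\begin{equation}\label{eq:frozen}
e(t)=J_tZ(t)-y,\qquad Z(t+1)=Z(t)-\eta\big(GJ_t^*e(t)+F(t)\big).
\end{equation}
The signs of its solution need not match the pattern. For $v\in\R^n$ put
\[
(Bv)_{jr}=\frac{\sqrt m\,v_ja_rR_{jr}}{\sum_{r'}R_{jr'}} .
\]
Then $J_tBv=v$ for every $t$, and $\|Bv\|_\infty\le8\|v\|_\infty/\sqrt m$. Define the \emph{terminal coordinates} $Y$ and the vectors $b(t)$ by
\[
Y=Z(\tau)-B\big(y+e(\tau)-e(0)\big),\qquad b(0)=J_\tau Y,\qquad b(t)=(J_t-J_{t-1})Y\quad(1\le t\le\tau).
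\]
Thus $Y=Z(\tau)$ on free entries, and $b(0)=e(0)$.

A \emph{letter} is one of the matrices
\[
\tfrac12D_{r,t},\qquad \tfrac1{4\beta}\big(J_tJ_s^*-\tfrac12I\big),\qquad \tfrac1\beta E\qquad(r\le m,\ s,t\le\tau).
\]
Every letter has operator norm at most $1/2$, and all except $E/\beta$ are diagonal. A \emph{word} $\Omega$ is a product of letters, possibly empty. Define the \emph{word norm}
\[
\|v\|_\star=\max_\Omega\|\Omega v\|_\infty .
\]
It lies between $\|v\|_\infty$ and $\|v\|_2$, and no letter increases it.

These definitions and the next lemma apply equally to any subset of the rows, with $G$ replaced by its principal submatrix.

\begin{lemma}[Terminal Coordinates]\label{lem:term}
Let $|\cdot|$ be $\|\cdot\|_\star$ or $\|\cdot\|_2$, and let $\varrho\in\{\rho,q\}$. Suppose that for all $t$ we have $|b(t)|\le\lambda\varrho^t$, and every column of $F(t)$ has norm at most $\lambda\varrho^t/\sqrt m$. Then, for $t\le\tau$,
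\[
|e(t)|\le K\lambda\varrho^t,\qquad \|Z(t)-Y-B(y-b(0))\|_\infty\le K\lambda\varrho^t/\sqrt m .
\]
For fixed $y$ and $F$, the map $Z(0)\mapsto Y$ is an affine bijection.
\end{lemma}

\noindent\textbf{Remark.} If the source changes while $Y$ stays fixed, the change in $Z(t)$ decays geometrically. It vanishes on free entries at time $\tau$.

\begin{proof}
Summing \eqref{eq:frozen} backward gives
\begin{equation}\label{eq:back}
Z(t)=Y+B\big(y+e(\tau)-e(0)\big)+\eta\sum_{s=t}^{\tau-1}\big(GJ_s^*e(s)+F(s)\big).
\end{equation}
We have $e(t+1)-e(t)=J_t(Z(t+1)-Z(t))+(J_{t+1}-J_t)Z(t+1)$ and $(J_{t+1}-J_t)B=0$. Therefore
\begin{align*}
e(t+1)={}&(I-\eta J_tGJ_t^*)e(t)+b(t+1)-\eta J_tF(t)\\
&+\eta\sum_{s=t+1}^{\tau-1}(J_{t+1}-J_t)\big(GJ_s^*e(s)+F(s)\big).
\end{align*}
Since $J_tEJ_s^*=\frac1m\sum_rD_{r,t}ED_{r,s}$, the operator $J_tGJ_s^*-\frac12I$ has norm at most $8\beta$ with respect to $|\cdot|$. Also $|J_tF(s)|\le2\lambda\varrho^s$. Hence $\xi=\max_t\varrho^{-t}|e(t)|$ satisfies
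\[
\xi\le\Big(\frac{\rho_0+32\beta}{\rho}+\frac{64\beta}{1-q}\Big)\xi+K\lambda .
\]
For small $\beta$ the bracket is at most $(1+\rho_0/\rho)/2<1$. This proves the first bound, and \eqref{eq:back} gives the second. If $Y$, $y$ and $F$ vanish, then $Z(0)=0$. So the linear part of $Z(0)\mapsto Y$ is injective, and hence bijective.
\end{proof}

For a set $S$ of rows, define $\Omega^Sv$ by setting to zero the entries of $v$ in $S$, and the rows and columns in $S$ of each letter. Put $\|v\|_S=\max_\Omega\|\Omega^Sv\|_\infty$. This is the word norm of the rows outside $S$.

\begin{lemma}[Deleting a Row]\label{lem:del}
For $j\notin S$ and every word $\Omega$,
\[
\|\Omega^Sv-\Omega^{S\cup\{j\}}v\|_2\le\tfrac32\|v\|_S,\qquad \|v\|_{S\cup\{j\}}\le\tfrac32\|v\|_S .
\]
\end{lemma}

\begin{proof}
Entry $j$ of the difference is at most $\|v\|_S$ in absolute value. Let $r(\Omega)$ be the Euclidean norm of its other entries. This is zero for the empty word. The off-diagonal part of column $j$ of any letter $A$ has norm at most $\mu/\beta\le1/4$. Hence $r(A\Omega)\le\frac12r(\Omega)+\frac14\|v\|_S$. By induction $r(\Omega)\le\frac12\|v\|_S$, which gives both claims.
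\end{proof}

We return to GD. On $\mathcal E\cap\mathcal H_\tau$, use the actual pattern of horizon $\tau$ and put $V^h=\mathrm{sgn}(Z(\tau)-h)$ entrywise. The \emph{seeds} of horizon $\tau$ are the finitely many vectors
\[
\frac{b(t)}{L\rho^t}\quad(t\le\tau),\qquad\qquad \frac{J_tV^h}{3\beta\sqrt m}\quad(t<\tau,\ |h|\le\beta/2).
\]
Let $\mathcal D_\tau\subseteq\mathcal E\cap\mathcal H_\tau$ be the event that every seed has word norm at most $1$.

\begin{lemma}[Properties of the Seeds]\label{lem:seed}
On $\mathcal E\cap\mathcal H_\tau$, all entries of all seeds lie in $[-1,1]$. Moreover, $\mathcal D_\tau\subseteq\mathcal H_{\tau+1}$.
\end{lemma}

\begin{proof}
First, $\|b(0)\|_\infty\le L$. If $\Psi_p(t)\ne\Psi_p(t-1)$, then $p$ is free and zero lies between $Z_p(t-1)$ and $Z_p(t)$. Lemma \ref{lem:red}(i) gives $|Y_p|=|Z_p(\tau)|\le KL\rho^t/\sqrt m$. Each row has at most $\beta m$ such entries, so $\|b(t)\|_\infty\le K\beta L\rho^t\le L\rho^t$.

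If $|Z_p(0)|>\beta$, then $\Psi_p(t)V^h_p=\Psi_p(0)$. Lemma \ref{lem:init}(c) therefore gives $\|J_tV^h\|_\infty\le3\beta\sqrt m$.

On $\mathcal D_\tau$, Lemma \ref{lem:term} gives $\|e(\tau)\|_\star\le KL\rho^\tau$. Hence $\|ED_{r,\tau}e(\tau)\|_\infty\le2\beta KL\rho^\tau\le\sqrt\beta L\rho^\tau$ for every $r$.
\end{proof}

\subsection{Anti-Concentration of the Pre-Activations During Training}\label{sec:anti}

\begin{lemma}[No Near Ties]\label{lem:ties}
Let $\gamma_0=e^{-C\ell^2}$ with $C$ large. Let $\mathcal T$ be the following event: for every $\tau\le T$ whose actual pattern is regular, zero and the free entries of $Z(\tau)$ are pairwise more than $\gamma_0$ apart. Then $\PP(\mathcal E\setminus\mathcal T)\le n^{-2}$.
\end{lemma}

\begin{proof}
Fix $(X,y,a)$ with $\|E\|\le\mu$. For a regular pattern, each difference in question is $Y_p$ or $Y_p-Y_{p'}$, an affine function of $Z(0)$. By Lemma \ref{lem:term} with the Euclidean norm, the inverse of the linear part of $Z(0)\mapsto Y$ has norm at most $n^K$. So this affine function has a coefficient of size at least $n^{-K}$, after enlarging $K$.

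Fix $\tau$, $p$, $p'$ and the index of such a coefficient, and condition on all other entries of $Z(0)$. The remaining entry is Gaussian with variance at least $1/2$. As it varies, the actual pattern takes at most $(N+1)^{\tau+2}$ values. Indeed, on an interval where the earlier matrices of the pattern are constant, the next matrix is determined by the signs of $N$ affine functions. Each pattern for which the coefficient is at least $n^{-K}$ in size contributes probability at most $2\gamma_0n^K$. The total is at most $(T+1)(N+1)^{T+5}\cdot2\gamma_0n^K\le n^{-2}$.
\end{proof}

Put $\mathcal G_\tau=\mathcal E\cap\mathcal T\cap\mathcal D_0\cap\dots\cap\mathcal D_{\tau-1}$. By Lemma \ref{lem:seed}, $\mathcal G_\tau\subseteq\mathcal H_\tau$.

\begin{lemma}[Few Entries Near the Thresholds]\label{lem:anti}
Fix at most $\log_2n$ numbers $\gamma\in(0,\beta/2]$, and put $\Lambda=C\delta^{-1}\ell\,(n^2/d_*)^\alpha$ with $C$ large. There is an event $\mathcal A$ with $\PP(\mathcal A)\ge1-\delta/2$ such that, for every $\tau\le T$ and each of these $\gamma$, on $\mathcal A\cap\mathcal G_\tau$,
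\begin{equation}\label{eq:count}
\#\{p:|Z_p(0)-1|\le\gamma\}+\sum_{t<\tau}\#\{p:|Z_p(t)|\le\gamma\rho^t\}\le\Lambda N\gamma .
\end{equation}
\end{lemma}

\noindent\textbf{Remark.} Our bound on the density near zero roughly doubles at each step. This is the origin of the factor $2$ in \eqref{eq:par}.

\begin{proof}
Fix $(X,y,a)$ with $\|E\|\le\mu$. The density of $Z(0)$ is $\Phi(Z)\propto\exp(-\frac12\mathrm{tr}\,Z^\top G^{-1}Z)$.

\step{Step 1: Good cells.}
For $t\ge1$, a \emph{type} of stage $t$ is a pair $(\Pi,V)$, where $\Pi$ is a pattern of horizon $t-1$ and $V\in\{\pm1\}^{n\times m}$. Call it \emph{good} if
\begin{itemize}
\item $\Pi$ is regular, and $\|J_sV\|_\star\le3\beta\sqrt m$ for all $s<t$ in the word norm of $\Pi$;
\item when $t\ge2$, the type $\big((R,\Psi(0),\dots,\Psi(t-2)),\,2\Psi(t-1)-1\big)$ is good.
\end{itemize}
Its \emph{cell at level $h$} is the set of $Z(0)$ with actual pattern $\Pi$ and $\mathrm{sgn}(Z(t)-h)=V$. For fixed $t$ and $h$ these cells are disjoint. A good cell of stage $t$ lies in a good cell at level $0$ of each stage $1\le s<t$.

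Let $\pi_t(h,\epsilon)$ be the probability that $Z(0)$ lies in a good cell of stage $t$ at level $h$ and $\min_p|Z_p(t)-h|<\epsilon$. For $t=0$, drop the requirement on the cell. Put $\Gamma_t=\sup_{h,\epsilon}\pi_t(h,\epsilon)/\epsilon$, so that $\Gamma_0\le N$. The bound $\Gamma_t\epsilon$ also holds with ``$\le\epsilon$'' in place of ``$<\epsilon$''.

\step{Step 2: Translating a cell.}
Fix a good type of stage $t$. Extend $\Pi$ to horizon $t$ by repeating its last matrix, which does not change the word norm. Solve \eqref{eq:frozen} with $y=0$, $F=0$ and $Y=V$. Here $\|b(s)\|_\star\le6\beta\sqrt m$ for all $s$. By Lemma \ref{lem:term} with $\varrho=q$, the solution at time $s$ is entrywise within $K\beta q^{s-t}$ of $V$. Dividing it by $1-K\beta$ gives a solution $U$ with
\[
V_pU_p(t)\ge1\ \text{ for all }p,\qquad \|U(s)\|_\infty\le c_s:=\nu q^{s-t},\qquad \nu=\frac{1+K\beta}{1-K\beta}.
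\]

Let $\mathcal C$ be the cell at level $h$. Let $\mathcal C'\subseteq\mathcal C$ be the part where $|Z_p(0)-1|>c_0\epsilon$ and $|Z_p(s)|>c_s\epsilon$ for all $p$ and $s<t$. Translating a point of $\mathcal C'$ by $\epsilon U(0)$ adds $\epsilon U(s)$ to its frozen trajectory. This preserves $R$ and all signs before time $t$, so the translated trajectory is the actual one. Hence $\mathcal C'+\epsilon U(0)$ lies in the part of $\mathcal C$ where $\min_p|Z_p(t)-h|\ge\epsilon$. The contribution of $\mathcal C$ to $\pi_t(h,\epsilon)$ is therefore at most
\[
\PP(\mathcal C\setminus\mathcal C')+\int_{\mathcal C'}\big(\Phi(Z)-\Phi(Z+\epsilon U(0))\big)\,dZ .
\]

Summed over the good cells, the first terms are at most $c_0N\epsilon+\sum_{s<t}c_s\Gamma_s\epsilon$. The integrand is at most $\Phi(Z)(2\epsilon c_0\sqrt N\|Z\|_F+\epsilon^2c_0^2N)$, so the integrals sum to at most $4c_0N\epsilon$ when $c_0\epsilon\le1$. When $c_0\epsilon>1$, use $\pi_t\le1$. Thus
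\[
\Gamma_t\le5c_0N+\sum_{s<t}c_s\Gamma_s,\qquad\text{and by induction}\qquad \Gamma_t\le5\nu N\Big(\frac{1+\nu}q\Big)^t .
\]
For small $\beta$ we have $(1+\nu)\rho^{1+2\alpha}<q$. Consequently
\begin{equation}\label{eq:sum}
\sum_{t<T}\rho^t\Gamma_t\le CN\rho^{-2\alpha T}\le CN(n^2/d_*)^\alpha .
\end{equation}

\step{Step 3: Counting.}
Shortening the horizon can only decrease the word norm. So on $\mathcal G_{t+1}$ with $t\ge1$, the matrix $Z(0)$ lies in a good cell of stage $t$ at every level $|h|\le\beta/2$. Split $[-\gamma\rho^t,\gamma\rho^t]$ into equal intervals shorter than $\gamma_0$. On $\mathcal G_{t+1}$, the entries of $Z(t)$ in this range are free, so each interval contains at most one. Hence
\[
\EE\big[\ind_{\mathcal G_{t+1}}\#\{p:|Z_p(t)|\le\gamma\rho^t\}\big]\le\Gamma_t\gamma\rho^t .
\]
Also $\EE[\ind_{\mathcal E}\#\{p:|Z_p(0)-1|\le\gamma\}]\le N\gamma$. Add these bounds over $t<T$, use \eqref{eq:sum}, and average over $(X,y,a)$. Markov's inequality and a union bound over $\gamma$ give the event $\mathcal A$. It has the required property because $\mathcal G_\tau\subseteq\mathcal G_{t+1}$ for $t<\tau$.
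\end{proof}

\subsection{Upper Bounding the Word Norm: Transport and Decoding}\label{sec:deloc}

Write $A^r$ for the closed $r$-neighborhood of a set $A\subseteq\R^d$. We use the following form of Strassen's theorem. If finite Borel measures satisfy $\nu_1(A)\le\nu_2(A^r)$ for every closed $A$, then some measure on $\{(x,x'):\|x-x'\|_2\le r\}$ has first marginal $\nu_1$ and second marginal at most $\nu_2$. This follows from \cite[Theorem 11]{strassen} by giving the missing mass of $\nu_1$ to an extra point that may be matched with every point.

\begin{lemma}[Spreading a Small Set]\label{lem:trans}
Let $P$ be the law of an input, let $\kappa\ge1$, and let $H$ be closed with $P(H)\le e^{-2\kappa}$. There is a Markov kernel $x\mapsto x'$ on $H$ such that, for all measurable $\psi\ge0$,
\begin{equation}\label{eq:trans}
\int_H\EE[\psi(x')\mid x]\,P(dx)\le e^{-\kappa}\int\psi\,dP .
\end{equation}
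Under (SG), $x'$ can be an independent sample from $P$. Under (LS), the kernel can be chosen so that $\|x'-x\|_2\le5\sqrt{\kappa/d_*}$.
\end{lemma}

\begin{proof}
The claim for an independent sample is immediate. Assume (LS). For a closed set $A$ of positive measure, put $s=\sqrt{2e/(d_*\kappa)}$ and $h=\max\{0,1-\mathrm{dist}(\cdot,A)/s\}$. Jensen's inequality, and (LS) applied to mollifications of $h$, give
\[
P(A)\log\frac1{P(A^s)}\le\mathrm{Ent}_P(h^2)\le\frac{2P(A^s)}{d_*s^2}=\frac\kappa eP(A^s).
\]
Thus $P(A^s)\ge\min\{e^{-\kappa},eP(A)\}$. Iterate this $\lceil\kappa\rceil$ times. For closed $A\subseteq H$ we obtain $P(A^r)\ge e^\kappa P(A)$, where $r=\lceil\kappa\rceil s\le5\sqrt{\kappa/d_*}$. Now apply Strassen's theorem to $P|_H$ and $e^{-\kappa}P$, and disintegrate.
\end{proof}

Let $C_0$ be a large power of two, depending on $\beta$, and put $\sigma^2=n/d_*$. For each power of two $M\in[1,\sqrt n]$, define
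\[
\kappa_M=\frac{\beta^2M^2}{10^4\sigma^2},\qquad
\theta_M=\begin{cases}M/n&\text{under (LS)},\\ 2K_0\sqrt{\ell/d_*}&\text{under (SG)},\end{cases}\qquad
\gamma_M=\frac{C_0^2L\theta_MM}{\sqrt m}.
\]
Since $\theta_MM\le1$, we have $\gamma_M\le\beta/2$. Take $\mathcal A$ from Lemma \ref{lem:anti} for these numbers. In both cases $N\gamma_M\le C\sqrt m\,\ell\,(n^2/d_*)^{\alpha_0}M^2$. So \eqref{eq:dim} gives
\begin{equation}\label{eq:budget}
m\ell^3\le\frac C{C_*}\kappa_1,\qquad \ell\Lambda N\gamma_M\le\frac C{C_*}\kappa_M .
\end{equation}

\begin{lemma}[Delocalization]\label{lem:deloc}
For every $\tau<T$, the event $\mathcal F=(\mathcal A\cap\mathcal G_\tau)\setminus\mathcal D_\tau$ has probability at most $n^{-3}$.
\end{lemma}

\noindent\textbf{Remark.} Lemma \ref{lem:trans} controls the length of a move but not its direction, which may be aligned with another input. We then repeat the construction with that input. The alignment grows at each repetition, so the process stops.

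\begin{proof}
We use extra randomness, independent of the data and the initialization. Choices among finitely many objects are made in a fixed order.

\step{Step 1: A chain of aligned inputs.}
On $\mathcal F$, choose a seed $b_1$ with $\|b_1\|_\star>1$ and put $S_0=\emptyset$. Round $k$ starts with a vector $b_k$ such that $\|b_k\|_2\le\sqrt n$ and $\|b_k\|_{S_{k-1}}>1$. Let $M_k$ be the power of two with $M_k\le\|b_k\|_{S_{k-1}}<2M_k$. Choose a word and a row $i_k\notin S_{k-1}$ attaining this norm, and put $S_k=S_{k-1}\cup\{i_k\}$. The word has length at most $\log_2n$.

If the word is nonempty, it has the form $\beta^{-1}E\Omega_k$, since removing a leading diagonal letter would increase the value. In that case put $v_k=X\Omega_k^{S_k}b_k$. The word can be empty only if $\|b_k\|_\infty>1$. By Lemma \ref{lem:seed} and the construction below, this happens only under (LS) with $k\ge2$. Then $b_k$ agrees with $X^\top u_k$ outside $S_{k-1}$, where $\|u_k\|_2\le\sqrt n/2$, and we put $v_k=u_k$. In both cases
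\begin{equation}\label{eq:align}
\|v_k\|_2\le2\sqrt n,\qquad|\langle x_{i_k},v_k\rangle|\ge\beta M_k/2 .
\end{equation}
For a nonempty word, note that $\langle x_{i_k},v_k\rangle=(E\Omega_k^{S_k}b_k)_{i_k}$. By Lemma \ref{lem:del}, this has absolute value at least $(\beta-\frac32\mu)\|b_k\|_{S_{k-1}}$.

Draw $g_k\sim\mathcal N(0,I_d)$ and put $\widetilde v_k=v_k+\sigma g_k$. Round $\widetilde v_k$ to a point $\widehat v_k$ of a fixed lattice, with error at most $\beta/32$. Define
\[
H_k=\{x:\|x\|_2\le2,\ |\langle x,\widehat v_k\rangle|\ge\beta M_k/4\}.
\]
Let $P_j$ be the law of $x_j$. \emph{Abort} unless $x_{i_k}\in H_k$ and $P_{i_k}(H_k)\le e^{-2\kappa_{M_k}}$. Otherwise draw $x'_k$ from $x_{i_k}$ by the kernel of Lemma \ref{lem:trans} with $\kappa=\kappa_{M_k}$. Only countably many kernels can occur, and we fix them in advance. Put
\[
u_{k+1}=(x'_k-x_{i_k})/\theta_{M_k},
\]
and let $b_{k+1}$ be $X^\top u_{k+1}$ with the entries in $S_k$ set to zero. Under (LS), $\|u_{k+1}\|_2\le\sqrt n/2$. Under (SG), abort if $\|b_{k+1}\|_\infty>1$. In both cases $\|b_{k+1}\|_2\le\sqrt n$. \emph{Stop} if
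\begin{equation}\label{eq:stop}
\|b_{k+1}\|_{S_k}<C_0M_k .
\end{equation}
Otherwise begin the next round, which has $M_{k+1}\ge C_0M_k$. There are at most $\log_2n$ rounds.

We bound the probability of aborting in one round, given the past. Write $M=M_k$ and $\kappa=\kappa_M$. A point of $H_k$ satisfies $|\langle x,v_k\rangle|\ge\beta M/8$ or $\sigma|\langle x,g_k\rangle|\ge\beta M/16$. Hence
\[
\EE_{g_k}P_{i_k}(H_k)\le4\exp\Big(-\frac{\beta^2M^2}{2048\sigma^2}\Big)\le e^{-3\kappa}.
\]
By \eqref{eq:align}, $x_{i_k}\notin H_k$ requires $\sigma|\langle x_{i_k},g_k\rangle|\ge\beta M/8$, which has probability at most $e^{-\kappa}$. Under (SG), all $|\langle x_k',x_j\rangle|$ are at most $K_0\sqrt{\ell/d_*}$ with probability $1-n^{-5}$. Lemma \ref{lem:init}(a) then gives $\|b_{k+1}\|_\infty\le1$. By Markov's inequality and a union bound over the rounds, the chain aborts with probability at most $n^{-4}$.

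\step{Step 2: The code and the reduced system.}
Suppose the chain stops in round $k$. Write $S=S_k$, $i=i_k$, $M=M_k$ and $\kappa=\kappa_M$. A superscript $\circ$ denotes restriction to the samples outside $S$. The \emph{code} of the chain consists of:
\begin{itemize}
\item $k$, and for each round its row, its number $M_l$ and the names of the letters of its word;
\item the kind and time index of the seed $b_1$ and, for a seed of the second kind, the number of negative entries of $(V^h)^\circ$;
\item the rows in $S$ of the actual pattern;
\item the residuals $e_j(t)$ for $j\in S$ and $t<\tau$, rounded toward zero to multiples of $\gamma_0^2$.
\end{itemize}
There are at most $\exp(C(\ell^4+m\ell^2))\le\exp(Cm\ell^3)$ codes.

Fix a code. Condition on $a$ and on $(x_j,y_j)$ for $j\ne i$. We may assume $\|G^\circ-I\|\le\mu$. The variables $x=x_i$ and $Z=Z^\circ(0)$ are independent. The first has law $P_i$, and the second has density $\Phi(Z)\propto\exp(-\frac12\mathrm{tr}\,Z^\top(G^\circ)^{-1}Z)$. We may represent $y_i$ and the remaining rows of $Z(0)$ as a measurable function of $x$, $Z$ and an independent uniform variable. Condition on this uniform variable as well. The whole GD trajectory in \eqref{eq:gd} is now a function of $(x,Z)$.

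Let $\bar\zeta_j(t)$ be row $j$ of $J_t^*e(t)$ computed from the code, for $j\in S$. Its entries are at most $L\rho^t/\sqrt m$ in size. Let $\Pi$ be any regular pattern that agrees with the code. The \emph{reduced system} is \eqref{eq:frozen} on the rows outside $S$, started from $Z$, with labels $y^\circ$ and source
\[
F(t)=\sum_{j\in S}(X^\circ)^\top x_j\,\bar\zeta_j(t).
\]
Denote its solution by $\bar Z(t)$ and its terminal coordinates by $\bar Y$. Both are affine in $(x,Z)$.

For $v\in\R^d$, consider the frozen system on the same rows with zero labels, zero terminal coordinates and source $(X^\circ)^\top v\,\bar\zeta_i(t)$. By Lemma \ref{lem:term} it has a unique solution, whose initial value $\Theta v$ is linear in $v$. Replacing $(x,Z)$ by $(x+v,Z+\Theta v)$ leaves $\bar Y$ unchanged. Hence, for fixed $\Pi$,
\begin{equation}\label{eq:inv}
\bar Y\text{ depends on }(x,Z)\text{ only through }\Xi=Z-\Theta x .
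\end{equation}

Define $\bar b_1$ on the rows outside $S$ by the formula for the seed, using $\bar Y$. For a seed of the second kind, use the sign matrix that is $-1$ on the coded number of smallest free entries of $\bar Y$ and $+1$ elsewhere.

Suppose the chain has the fixed code and $\Pi$ is the actual pattern. Without rounding, the reduced system would reproduce $Z^\circ(t)$ exactly. Each step of the system is $K$-Lipschitz, so rounding causes errors of at most $n^K\gamma_0^2$. Therefore
\begin{equation}\label{eq:round}
\|\bar Z(t)-Z^\circ(t)\|_\infty,\quad\|\bar Y-Y^\circ\|_\infty,\quad\|\bar b_1-b_1^\circ\|_2\quad\le\quad\gamma_0/4 .
\end{equation}
For a seed of the second kind, $\mathcal T$ ensures that the free entries of $\bar Y$ and $Y^\circ$ have the same order. In that case $\bar b_1=b_1^\circ$.

\step{Step 3: Removing the dependence on $x$.}
From now on, let the chain follow the choices recorded in the fixed code. This changes nothing on the event that the original chain has that code. For $l\le k$, define $\bar v_l$ like $v_l$, but delete all the rows in $S$ and use $\bar b_1$ in place of $b_1$. For an empty word put $\bar v_l=u_l$.

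Consider the reference chain that draws $\widetilde v_l$ from $\mathcal N(\bar v_l,\sigma^2I_d)$ and omits the abort test on $\|b_{l+1}\|_\infty$. Up to and including $\widetilde v_k$, it uses only $\Pi$, $\bar Y$ and the inputs other than $x$. By \eqref{eq:inv}, its law up to that point is a probability measure $Q_{\Pi,\Xi}$.

On the event under consideration, $\|b_l\|_{S_l}\le3M_l$. For $l<k$, apply Lemma \ref{lem:del} to the remaining $k-l$ rows and use $\|X\|\le2$. These deletions change $v_l$ by at most $18(3/2)^{k-l}M_l$. For $l=k$ no further row is deleted. Since $M_l\le C_0^{l-k}M$, \eqref{eq:round} gives
\[
\sum_{l\le k}\|v_l-\bar v_l\|_2\le60M/C_0 .
\]
Given $(x,Z)$, the log likelihood ratio of the true chain to the reference chain is
\[
\sum_{l\le k}\Big(\frac{\langle g_l,v_l-\bar v_l\rangle}\sigma+\frac{\|v_l-\bar v_l\|_2^2}{2\sigma^2}\Big).
\]
Each difference $v_l-\bar v_l$ is determined before $g_l$ is drawn. Discard the event that $\langle g_l,v_l-\bar v_l\rangle>\|v_l-\bar v_l\|_2/\sigma$ for some $l$. It has probability at most $ke^{-1/(2\sigma^2)}$. On what remains, the likelihood ratio is at most $e^{\kappa/4}$ if $C_0$ is large in terms of $\beta$.

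\step{Step 4: Decoding the activation matrices.}
Put $x'=x_k'$ and $Z'=Z+\Theta(x'-x)$. Let $Z'(t)$ solve the reduced system at $(x',Z')$ with the actual pattern $\Pi$. The source has changed by $\theta_Mb_{k+1}^\circ\bar\zeta_i(t)$, and the terminal coordinates have not changed. By \eqref{eq:stop}, Lemma \ref{lem:term} and \eqref{eq:round},
\begin{equation}\label{eq:close}
\|Z'(t)-Z^\circ(t)\|_\infty\le\frac{KC_0L\theta_MM\rho^t}{\sqrt m}+\frac{\gamma_0}4\le\gamma_M\rho^t .
\end{equation}
Since $\|Z\|_F\le2\sqrt N$, \eqref{eq:close} and \eqref{eq:budget} give
\begin{equation}\label{eq:dens}
\Phi(Z)\le e^{5N\gamma_M}\Phi(Z')\le e^{\kappa/8}\Phi(Z').
\end{equation}

On the rows outside $S$, compare $R$ with $\ind\{Z'\ge1\}$, and $\Psi(t)$ with $\ind\{Z'(t)\ge0\}$ for $t<\tau$. By \eqref{eq:close} and \eqref{eq:count}, there are at most $\Lambda N\gamma_M$ disagreements in total. At time $\tau$, the free entries of $Z'(\tau)$ equal those of $\bar Y$. By $\mathcal T$ and \eqref{eq:round}, none of them disagrees with $\Psi(\tau)$.

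For any point $(x',Z')$, let $\mathrm{List}(x',Z')$ consist of the regular patterns that agree with the code and whose own reduced trajectory from $(x',Z')$ has these two properties. A pattern in the list is determined by the positions of its disagreements. Indeed, $Z'(t)$ depends only on the activation matrices before time $t$, so the matrices can be recovered in order. The entries of $\Psi(\tau)$ that are not free equal $1$. By \eqref{eq:budget},
\begin{equation}\label{eq:list}
|\mathrm{List}(x',Z')|\le\big(N(\tau+1)+1\big)^{\Lambda N\gamma_M}\le e^{\kappa/8}.
\end{equation}

\step{Step 5: Integration.}
Let $\pi(\Pi)$ be the conditional probability that the chain stops with the fixed code, the actual pattern is $\Pi$, and the discarded event does not occur. Change variables from $Z$ to $\Xi$, which has Jacobian one. Put
\[
\psi_{\Pi,\Xi}(x')=\Phi(\Xi+\Theta x')\,\ind\{\Pi\in\mathrm{List}(x',\Xi+\Theta x')\}.
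\]
Steps 3 and 4, followed by \eqref{eq:trans}, give
\begin{align*}
\pi(\Pi)&\le e^{3\kappa/8}\int d\Xi\int dQ_{\Pi,\Xi}\ \ind\{P_i(H_k)\le e^{-2\kappa}\}\int_{H_k}\EE[\psi_{\Pi,\Xi}(x')\mid x]\,P_i(dx)\\
&\le e^{-5\kappa/8}\int d\Xi\int\psi_{\Pi,\Xi}(x')\,P_i(dx')\\
&=e^{-5\kappa/8}\iint\ind\{\Pi\in\mathrm{List}(x',Z')\}\,\Phi(Z')\,dZ'\,P_i(dx').
\end{align*}
By \eqref{eq:list}, $\sum_\Pi\pi(\Pi)\le e^{-\kappa/2}$. Remove the conditioning and sum over the codes. Using \eqref{eq:budget} once more,
\[
\PP(\mathcal F)\le n^{-4}+e^{Cm\ell^3}\Big(e^{-\kappa_1/2}+e^{-1/(2\sigma^2)}\log_2n\Big)\le n^{-3}.\qedhere
\]
\end{proof}

\subsection{Piecing Together the Global Convergence of GD}

\begin{proof}[Proof of Theorem \ref{thm:dyn}]
If $d_*\ge n^2$, then $T=0$ and Lemma \ref{lem:init} suffices. Otherwise, Lemmas \ref{lem:init}, \ref{lem:ties}, \ref{lem:anti} and \ref{lem:deloc} give
\[
\PP(\mathcal G_T^c)\le2n^{-2}+\delta/2+Tn^{-3}\le\delta .
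\]
In both cases $\PP(\mathcal E\cap\mathcal H_T)\ge1-\delta$, and Lemma \ref{lem:red}(i) gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under \eqref{eq:dim}, apply Lemma \ref{lem:red}(ii) on $\mathcal E\cap\mathcal H_T$. Its hypothesis holds because $n^2\rho^{2T}\le d_*$ and $m\ge C_*\ell$. Under the alternative conditions, apply it on $\mathcal E$ with $\tau=0$. This proves the contraction, and Lemma \ref{lem:init}(b) gives $\mathcal L(W(0))\le nL^2/2$.

The increments satisfy $\|W(t+1)-W(t)\|_F\le\eta\|X\|\|e(t)\|_2$, so they are summable. The limit has zero loss. For the last statement, take $\rho\in(|1-\eta/2|,1/2)$, $\alpha=0$ and $m=\lceil C_*\ell\rceil$, and solve \eqref{eq:dim} for $d_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
We adapt the observation for orthogonal data in \cite{dana}. Suppose the loss bound holds at all times. Then the total interference on any entry is at most $\xi=\eta\|E\|\|e(0)\|_2/(1-\rho)$. If every entry of some row of $Z(0)$ is below $-\xi$, induction in \eqref{eq:gd} shows that this row stays negative. Its residual is then always $-1$, a contradiction.

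As $d_*\to\infty$ with $n$ and $m$ fixed, $\xi\to0$ in probability, and $Z(0)$ converges in law to a matrix of independent standard Gaussians. The probability that such a row exists therefore tends to $1-(1-2^{-m})^n\ge1-1/e$.
\end{proof}

\section{Concluding Remarks and Open Questions}\label{sec:end}

For log-Sobolev inputs of nearly linear effective dimension, GD needs only the order of width that gives every sample an active neuron at initialization. The proof uses no Gaussian structure in the inputs. Beyond concentration, it needs only that small sets expand under small displacements.

Three questions remain open. The first is whether nearly linear dimension suffices for small step sizes. Here this would require a better anti-concentration bound than Lemma \ref{lem:anti}. The second is whether it suffices for discrete sub-Gaussian inputs, which cannot be moved by small amounts. The third is whether the factor $m$ in \eqref{eq:dim} can be removed and, beyond that, whether $md=\widetilde O(n)$ is enough when $d\ll n$.

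\end{document}
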